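# Sharp lower bounds of cumulative coherence for continuity of ℓ₁₋₂-minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Small cumulative coherence is known to make $\ell_{1-2}$-minimization stable, in the sense that every minimizer approximates a nearly sparse signal. We ask whether it also makes the minimizer unique and continuous in the measurements, and find that it forces the opposite. Let $A$ be a real $m\times n$ matrix of rank $m<n$ with unit, pairwise nonparallel columns. Minimize $\|z\|_1-\alpha\|z\|_2$ subject to $Az=y$, where $0<\alpha\le1$. If a minimizer can be chosen continuously in $y$, then it is the basis pursuit solution, and $\mu_1(k)\ge\min\{1,k\alpha^2/2\}$ for all $k$. This bound is attained whenever $1/\alpha^2$ is an integer. For $\alpha=1$, a continuous choice exists exactly when the null space is spanned by disjointly supported vectors $\pm e_i\pm e_j\pm e_l$. Also for $\alpha=1$, the condition $\mu_1(2)<1$ forces jumps arbitrarily close to 2-sparse signals of unit norm, and these persist at sufficiently small noise levels.

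**Keywords:** $\ell_{1-2}$-minimization, Cumulative coherence, Continuous selection, Basis pursuit

## 1 Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^n$ from $m<n$ linear measurements $y=Ax$. Finding the sparsest solution is NP-hard in general [5], so the number of nonzero entries is replaced by a penalty. The $\ell_1$ norm gives basis pursuit. The difference of the $\ell_1$ and $\ell_2$ norms [13] and its weighted form [8] give the model

$$\min_{z\in\mathbb R^n} f(z):=\|z\|_1-\alpha\|z\|_2\qquad\text{subject to}\qquad\|Az-y\|_2\le\epsilon, \tag{1}$$

where $0<\alpha\le1$. The case $\alpha=1$ is $\ell_{1-2}$-minimization.

Recovery guarantees for this penalty have been derived from restricted isometry [13], the null space property [10] and, in penalized form, restricted eigenvalues [7]. Xie, Liang, Zhang and Xie [12] use the cumulative coherence $\mu_1$. For $\alpha=1$ and $s\ge2$, they give two upper bounds on $\mu_1$ under which the solution $\bar x$ of (1) obeys an estimate

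$$\|\bar x-x\|_2\le C_1\sigma_s(x)_1+C_2\epsilon. \tag{2}$$

Both of their conditions imply $\mu_1(2s-1)<1$.

Estimate (2) leaves open whether there is only one solution, and whether it moves continuously with $y$. For basis pursuit a continuous choice always exists, because the solution set of a linear program is Lipschitz in the right-hand side [9]. See [1] for the Lasso. Among nonconvex penalties, continuity is one of the design criteria of Fan and Li [4]. Durand and Nikolova [3] prove smoothness on an open dense set of data for a class of regularized least squares problems. Lou and Yan [8] show that the proximal map of $f$ can be multivalued at small inputs. To our knowledge, it has not been determined for which matrices (1) is continuous.

An example shows what can happen. Take $\alpha=1$ and $\epsilon=0$, and let the columns of $A$ be the five vertices of a regular simplex centered at the origin of $\mathbb R^4$. For $y=A(\tau,\tau,0,-1,-1)^T$ with $\tau>0$, Lemma 1 below leaves three candidates:

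$$(\tau,\tau,0,-1,-1),\qquad(\tau+1,\tau+1,1,0,0),\qquad(0,0,-\tau,-\tau-1,-\tau-1).$$

Basis pursuit always returns the first. Model (1) returns the third for $\tau<1$ and the second for $\tau>1$. Its solution therefore jumps from $(0,0,-1,-2,-2)$ to $(2,2,1,0,0)$.

We show that incoherence makes such jumps unavoidable. Throughout, **$A\in\mathbb R^{m\times n}$ has rank $m<n$, and its columns are unit vectors, no two of them parallel.** In particular $m\ge2$. In the noiseless case we prove the following.

- A continuous solution of (1) must coincide with basis pursuit (Theorem 1).
- It can exist only if $\mu_1(k)\ge\min\{1,k\alpha^2/2\}$ for all $k$ (Theorems 2 and 3). This bound is sharp when $1/\alpha^2$ is an integer (Theorem 4).
- For $\alpha=1$, the matrices that admit a continuous solution can be listed completely (Theorem 5). None of them satisfies either condition of [12].

Theorem 2 also locates the jumps near sparse signals and covers small positive $\epsilon$. Section 2 collects the tools, Section 3 proves the theorems, and Section 4 concludes.

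**Notations:** $A_j$ is the $j$th column of $A$, $e_j$ is the $j$th coordinate vector, and $[n]=\{1,\dots,n\}$. The set of $s$-sparse vectors of $\mathbb R^n$ with unit $\ell_2$ norm is $\Sigma_s$. The $\ell_1$ distance from $x$ to the $s$-sparse vectors is $\sigma_s(x)_1$. Inequalities between vectors are entrywise, and $t_+=\max\{t,0\}$. A *minimizer for $y$* is a global solution of (1) with $\epsilon=0$, and $\varphi(y)$ is the optimal value. A *continuous selection* is a continuous map $\Delta:\mathbb R^m\to\mathbb R^n$ such that $\Delta(y)$ is a minimizer for every $y$.

## 2 Preliminary

**Definition 1** ([5, 11]) For $k\in[n-1]$, the cumulative coherence of $A$ is

$$\mu_1(k)=\max_{i\in[n]}\ \max_{S\subset[n]\setminus\{i\},\ |S|=k}\ \sum_{j\in S}|\langle A_i,A_j\rangle|.$$

For $\alpha=1$, the linear independence in the first lemma is due to Yin, Lou, He and Xin [13].

**Lemma 1**

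(a) *Minimizers exist for every $y$, and the columns in the support of a minimizer are linearly independent. The function $\varphi$ is continuous.*

(b) *If $Az^{(j)}\to y$ and $\limsup f(z^{(j)})\le\varphi(y)$, then $(z^{(j)})$ is bounded and its cluster points are minimizers for $y$. Hence, if the minimizer is unique for every $y$, it is a continuous selection.*

(c) *The only minimizer for $\pm A_j$ is $\pm e_j$.*

**Proof:** Write $z=z_ie_i+v$, where $|z_i|=\|z\|_\infty$. Then $\|z\|_2^2\le z_i^2+|z_i|\|v\|_1\le(|z_i|+\|v\|_1/2)^2$, so $f(z)\ge\|v\|_1/2$. Since $|z_i|\le\|Az\|_2+\|v\|_1$, we get

$$\|z\|_1\le\|Az\|_2+4f(z). \tag{3}$$

Thus minimizers exist, and $0$ is the only minimizer for $y=0$.

Let $z$ be a minimizer for $y\ne0$, and suppose that a nonzero $h\in\ker A$ is supported inside the support of $z$. Then $h$ is not parallel to $z$. For small $|\tau|$, the function $\|z+\tau h\|_1$ is affine and $\|z+\tau h\|_2$ is strictly convex. This contradicts minimality.

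It follows that $\varphi(y)$ is the minimum of $f(B^{-1}y)$ over the invertible $m\times m$ submatrices $B$ of $A$. This proves (a), and (b) follows from (a) and (3).

If $Az=\pm A_j$, then $\|z\|_1\ge1$, so

$$f(z)=(1-\alpha)\|z\|_1+\alpha(\|z\|_1-\|z\|_2)\ge1-\alpha=f(e_j).$$

Equality forces $z$ to be 1-sparse. No two columns are parallel, so $z=\pm e_j$. □

The next lemma is a form of the standard estimate on one row of the Gram matrix [5, Chapter 5].

**Lemma 2** *If a nonzero $h\in\ker A$ satisfies $\|h\|_1\le(1+K)\|h\|_\infty$ with $K>0$, then $\mu_1(k)\ge\min\{1,k/K\}$ for every $k\in[n-1]$.*

**Proof:** Scale $h$ so that $|h_i|=\|h\|_\infty=1$, and put $g_j=|\langle A_i,A_j\rangle|$ for $j\ne i$. Let $\theta$ be the $k$th largest $g_j$, and let $G$ be the sum of the $k$ largest. Then $k\theta\le G\le\mu_1(k)$. From $\langle A_i,Ah\rangle=0$,

$$1\le\sum_{j\ne i}g_j|h_j|\le\sum_{j\ne i}(g_j-\theta)_++\theta K=G+(K-k)\theta\le G\max\{1,K/k\}.\qquad□$$

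A *signed column* is one of the $2n$ vectors $\pm A_j$. A *signed basis* is an invertible matrix $B=(b_1,\dots,b_m)$ of signed columns, and its cone is $C_B=\{Bw:w\ge0\}$. A signed column $c$ is *outside* $B$ if $c\ne\pm b_i$ for all $i$.

For $w\in\mathbb R^m$, let $E_Bw\in\mathbb R^n$ have entry $\pm w_i$ in position $j$ when $b_i=\pm A_j$, and zeros elsewhere. Then $AE_Bw=Bw$, and $E_B$ preserves norms and sparsity. Lemma 1(a) gives the following fact.

$$\text{A minimizer for }Bw\text{ either equals }E_Bw\text{ or vanishes at a position used by }B. \tag{4}$$

**Definition 2** A signed basis $B$ is *$s$-admissible* if, for every $c$ outside $B$, the coordinates $\lambda=B^{-1}c$ satisfy

$$\sum_{i=1}^m\lambda_i-\alpha\langle\lambda,u\rangle\le1 \tag{5}$$

for all $s$-sparse $u\ge0$ with $\|u\|_2=1$.

**Lemma 3** *If $w>0$ and $E_Bw$ is a minimizer for $Bw$, then (5) holds with $u=w/\|w\|_2$ for every $c$ outside $B$.*

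**Proof:** We have $Bw=B(w-\tau\lambda)+\tau c$. For small $\tau>0$, this representation has penalty

$$f(w)+\tau\Big(1-\sum_i\lambda_i+\alpha\langle\lambda,u\rangle\Big)+O(\tau^2).$$

By minimality, the coefficient of $\tau$ is nonnegative. □

We use the dual certificates and the polytope geometry of basis pursuit, as in Fuchs [6] and Donoho [2]. Define the polytope

$$Q=\{p\in\mathbb R^m:|\langle p,A_j\rangle|\le1\text{ for all }j\}.$$

A signed column $c$ is *tight* at $p$ if $\langle p,c\rangle=1$. Define $p_B$ by $\langle p_B,b_i\rangle=1$ for all $i$, so that $\langle p_B,c\rangle=\sum_i\lambda_i$. We consider the following property.

**$(P_s)$** At each vertex of $Q$, exactly $m$ signed columns are tight, and they form an $s$-admissible basis.

Under $(P_s)$, we call these bases the *vertex bases*.

**Lemma 4** *Let $\mathcal B$ be a family of $s$-admissible bases such that no $C_B$, $B\in\mathcal B$, contains a signed column outside $B$. Suppose that the union of these cones is a neighborhood of every signed column. Then $(P_s)$ holds, and every $B\in\mathcal B$ is a vertex basis.*

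**Proof:** Let $B\in\mathcal B$, and let $c$ be outside $B$. Some coordinate $\lambda_i$ of $c$ is negative. Taking $u=e_i$ in (5) gives $\langle p_B,c\rangle\le1+\alpha\lambda_i<1$. Thus $p_B$ is a vertex of $Q$ whose tight columns are exactly those of $B$.

Now let $p$ be any vertex. Let $a$ be one of its tight columns, and let $g$ be the sum of all of them. For $\eta>0$, $p$ is the only maximizer of $\langle\cdot,a+\eta g\rangle$ on $Q$. For small $\eta$, the vector $a+\eta g$ lies in some $C_B$ with $B\in\mathcal B$, so $p_B$ is also a maximizer. Hence $p=p_B$. □

## 3 Main result

We first show that (1) cannot depart from basis pursuit at even one measurement vector without losing continuity.

**Theorem 1** *Let $0<\alpha\le1$. A continuous selection exists if and only if, for every $y$, the problem $\min\{\|z\|_1:Az=y\}$ has a unique solution and this solution is also a minimizer for $y$. In that case the selection is the basis pursuit solution, and $(P_s)$ holds for every $s$.*

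**Proof:** A basis pursuit solution that is unique for every $y$ is continuous in $y$, by the compactness argument of Lemma 1(b). This gives sufficiency.

Conversely, let $\Delta$ be a continuous selection. Take $y$ outside all hyperplanes spanned by columns of $A$. By Lemma 1(a), $\Delta(y)=E_Bw_0$ for a signed basis $B$ and some $w_0>0$. Consider the nonempty set

$$W=\{w>0:\Delta(Bw)=E_Bw\}.$$

It is closed in the open orthant by continuity. It is also open: near a point of $W$, the vector $\Delta(Bw)$ is nonzero at all positions used by $B$, so (4) applies. By connectedness and continuity, $\Delta(Bw)=E_Bw$ for all $w\ge0$.

Let $\mathcal B$ be the family of bases obtained in this way. By Lemma 3 and passage to the limit, each is $s$-admissible for every $s$. By Lemma 1(c), none of their cones contains an outside column. These finitely many closed cones contain a dense set, so they cover $\mathbb R^m$. Lemma 4 now gives $(P_s)$, and $|\langle p_B,c\rangle|<1$ whenever $c$ is outside $B\in\mathcal B$.

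Write an arbitrary $y$ as $Bw$ with $B\in\mathcal B$ and $w\ge0$. If $Az=y$, then

$$\|z\|_1\ge\langle p_B,Az\rangle=\|w\|_1.$$

Equality forces $z$ to vanish off the positions used by $B$, so $z=E_Bw=\Delta(y)$. □

The link with coherence comes from the next lemma. It examines the constraint of $Q$ that comes closest to being tight at a vertex without being tight.

Assume $(P_s)$. Let $1-t$ be the largest value of $\langle p_B,c\rangle$ over all vertex bases $B$ and all $c$ outside $B$. Outside columns exist because $n>m$, and they come in opposite pairs. Hence $0<t\le1$, and

$$|\langle p_B,c\rangle|\le1-t\quad\text{for all such pairs }(B,c). \tag{6}$$

Choose any pair with $\langle p_B,c\rangle=1-t$. Put $\lambda=B^{-1}c$, $b_0=c$ and $\lambda_0=-1$. Then

$$\sum_{i=0}^m\lambda_ib_i=0,\qquad\sum_{i=0}^m\lambda_i=-t. \tag{7}$$

Let $T=\{i\in\{0,\dots,m\}:\lambda_i<0\}$.

**Lemma 5** *Let $s\ge2$ and assume $(P_s)$. With the notation above, the following hold.*

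(a) *For every $i\in T$, the columns $(b_l)_{l\ne i}$ form a vertex basis, and $t/(2-t)\le|\lambda_i|\le1$.*

(b) *If $J$ is a proper subset of $T$ and $|J|\le s$, then $\alpha^2\sum_{l\in J}\lambda_l^2\le t^2$.*

(c) *If $|T|>s$, then $\alpha^2<4/(s+3)$.*

(d) *If $|T|\le s$, then some nonzero $h\in\ker A$ satisfies*

$$\|h\|_1\le(1+2/\alpha^2)\|h\|_\infty. \tag{8}$$

**Proof:** (a) The case $i=0$ is immediate. For $i\ne0$, define $q$ by $\langle q,b_i\rangle=1$ and $\langle q,b_l\rangle=0$ for $l\in[m]\setminus\{i\}$. Exactly $m$ columns are tight at $p_B$, so an edge of $Q$ leaves $p_B$ in the direction $-q$. It ends at a vertex $p'=p_B-\tau q$ with $\tau>0$. There

$$\langle p',c\rangle=1-t+\tau|\lambda_i|>1-t.$$

By (6), this value must be 1. Hence $\tau=t/|\lambda_i|$, and the basis at $p'$ is $(b_l)_{l\ne i}$. The column $b_i$ is outside that basis, so (6) gives $|1-\tau|\le1-t$. Thus $t\le t/|\lambda_i|\le2-t$.

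(b) We may assume that $J$ is nonempty. Pick $i\in T\setminus J$. In the basis $(b_l)_{l\ne i}$, the column $b_i$ has coordinates $\lambda_l/|\lambda_i|$, whose sum is $1-t/|\lambda_i|$ by (7). Apply (5) with $u$ supported on $J$ and proportional there to $|\lambda_l|$. This gives

$$1-\frac{t}{|\lambda_i|}+\frac{\alpha}{|\lambda_i|}\Big(\sum_{l\in J}\lambda_l^2\Big)^{1/2}\le1,$$

which is (b).

(c) Choose $J\subset T$ with $0\in J$ and $|J|=s$. By (a) and (b),

$$\frac1{\alpha^2}\ge\frac1{t^2}+\frac{s-1}{(2-t)^2}>1+\frac{s-1}4=\frac{s+3}4.$$

(d) Relation (7) defines a null vector $h$ with $\|h\|_\infty\ge1$ and

$$\|h\|_1=2\sum_{l\in T}|\lambda_l|-t.$$

Let $\theta=\min_{l\in T}|\lambda_l|$, and obtain $J$ from $T$ by deleting one index where this minimum is attained. By (b), $\theta\sum_{l\in J}|\lambda_l|\le t^2/\alpha^2$. Hence

$$\|h\|_1\le\frac{2t^2}{\alpha^2\theta}+2\theta-t.$$

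The right side is convex in $\theta$, and $\theta\in[t/(2-t),1]$ by (a). At the two endpoints its values are

$$\frac{2t(2-t)}{\alpha^2}+\frac{t^2}{2-t}\qquad\text{and}\qquad\frac{2t^2}{\alpha^2}+2-t.$$

The first is at most $2/\alpha^2+1$ term by term. So is the second, because $1-t\le2(1-t^2)/\alpha^2$. □

We can now prove the main theorem. The measurements of nearly $s$-sparse unit signals form the set

$$Y_{s,\delta}=\{Az:\|z-x\|_1\le\delta\text{ for some }x\in\Sigma_s\}.$$

**Theorem 2** *Let $0<\alpha\le1$, and suppose that for some $k\in[n-1]$,*

$$\mu_1(k)<\min\{1,k\alpha^2/2\}. \tag{9}$$

*Let $s\ge\max\{2,4/\alpha^2-3\}$ be an integer. There is $\kappa>0$, depending on $A$, $\alpha$ and $s$, such that the following hold for all sufficiently small $\delta>0$.*

(a) *There are $x\in\Sigma_s$ and two minimizers $z,z'$ for the same $y$ with*

$$\|z-x\|_1\le\delta,\qquad\|z-z'\|_\infty\ge\kappa\delta.$$

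(b) *There is $\epsilon_0>0$, depending also on $\delta$, such that no continuous map $\Delta:Y_{s,\delta}\to\mathbb R^n$ satisfies*

$$\|A\Delta(y)-y\|_2\le\epsilon_0,\qquad f(\Delta(y))\le\varphi(y)+\epsilon_0\qquad\text{for all }y\in Y_{s,\delta}. \tag{10}$$

*In particular, for $0\le\epsilon\le\epsilon_0$, solutions of (1) cannot be chosen continuously on $Y_{s,\delta}$.*

**Proof:** *Step 1: the admissible cones leave a gap.* By (9) and Lemma 2, no nonzero null vector satisfies (8). Since $\alpha^2\ge4/(s+3)$, parts (c) and (d) of Lemma 5 show that $(P_s)$ fails.

Suppose that the cone of an $s$-admissible basis $B$ contained an outside column $c$. Then $\lambda=B^{-1}c\ge0$. Apply (5) with $u=e_i$, where $\lambda_i$ is the smallest coordinate. Since $m\ge2$, we get $\|\lambda\|_1\le1+\|\lambda\|_1/2$. The relation $c=B\lambda$ then gives a null vector with $\|h\|_1\le3$ and $\|h\|_\infty\ge1$. This satisfies (8), which is impossible.

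Let $Z$ be the union of the cones of all $s$-admissible bases. By Lemma 4, there is a signed column $a$ such that $Z$ is not a neighborhood of $a$.

Each cone $C_B$ either misses a ball around $a$, or is described near $a$ by inequalities homogeneous in $y-a$. So for small $g$ and $0<\eta\le1$, $a+g\notin Z$ implies $a+\eta g\notin Z$. Since $Z$ is closed, we can choose $g$ outside all hyperplanes spanned by columns such that

$$y_\eta:=a+\eta g\notin Z\qquad(0<\eta\le1).$$

Taking extrema over all signed bases, put

$$M=\max_B\|B^{-1}g\|_1,\qquad\kappa=\frac1M\min_{B,i}|(B^{-1}g)_i|>0,\qquad\eta=\frac\delta M.$$

*Step 2: a path on which optimality is lost.* Let $z_0$ be any minimizer for $y_\eta$. By Lemma 1(a), $z_0=E_Bw$ for a signed basis $B$ and some $w\ge0$. By Lemma 1(b) and (c), when $\delta$ is small the column $a$ belongs to $B$, say $b_1=a$. Then

$$w=e_1+\eta v,\qquad v=B^{-1}g,\qquad v_i>0\quad(i\ge2).$$

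Since $y_\eta\notin Z$, the basis $B$ is not $s$-admissible. For each such basis, fix an outside column $c$ and an $s$-sparse unit vector $u\ge0$ that violate (5).

Put $v'=(|v_1|,v_2,\dots,v_m)$. Define a path $\gamma:[0,1]\to\mathbb R^m$ in two parts. First move straight from $e_1+\eta v$ to $e_1+\eta v'$. Then follow $\xi+\eta v'$, where $\xi$ moves from $e_1$ to $u$ through nonnegative $s$-sparse unit vectors. This is possible because $s\ge2$: move first to an $e_i$ with $u_i>0$, and then to $u$.

Let $\Gamma=E_B\gamma$. There are finitely many bases, so the following hold for all small $\delta$, whichever $z_0$ was chosen.

1. Every $\Gamma(\tau)$ is within $\ell_1$ distance $\delta$ of $\Sigma_s$.
2. $\Gamma(0)=z_0$ is a minimizer. The endpoint $\Gamma(1)=E_B(u+\eta v')$ is not a minimizer, by Lemma 3 and the strict violation of (5) at $u$.
3. Every minimizer for $A\Gamma(\tau)$ either equals $\Gamma(\tau)$ or is at $\ell_\infty$ distance at least $\kappa\delta$ from it. This follows from (4), since all entries of $\gamma(\tau)$ are at least $\kappa\delta$.

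*Step 3: proof of (a).* The set of $\tau$ for which $\Gamma(\tau)$ is a minimizer is closed, contains 0 and excludes 1. Let $\tau^*$ be its largest element, and put $z=\Gamma(\tau^*)$.

For $\tau>\tau^*$, every minimizer for $A\Gamma(\tau)$ is at distance at least $\kappa\delta$ from $\Gamma(\tau)$. Letting $\tau\downarrow\tau^*$ and using Lemma 1(b), we obtain a minimizer $z'$ for $Az$ with $\|z-z'\|_\infty\ge\kappa\delta$. Property 1 supplies $x$.

*Step 4: proof of (b).* Suppose that continuous maps $\Delta_j$ satisfy (10) with tolerances tending to zero. By Lemma 1(b), along a subsequence $\Delta_j(y_\eta)$ converges to a minimizer $z_0$ for $y_\eta$. Take the path $\Gamma$ from this $z_0$, and define the continuous functions

$$d_j(\tau)=\|\Delta_j(A\Gamma(\tau))-\Gamma(\tau)\|_\infty.$$

Then $d_j(0)\to0$. Lemma 1(b) and properties 2 and 3 give $\liminf d_j(1)\ge\kappa\delta$. So for large $j$ there is $\tau_j$ with $d_j(\tau_j)=\kappa\delta/2$.

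Along a further subsequence, $\tau_j\to\tau$ and $\Delta_j(A\Gamma(\tau_j))$ converges to a minimizer for $A\Gamma(\tau)$. Its distance from $\Gamma(\tau)$ is exactly $\kappa\delta/2$, which contradicts property 3.

Finally, every solution of (1) has penalty at most $\varphi(y)$, so it satisfies (10) when $\epsilon\le\epsilon_0$. □

Part (b) applies to approximate solvers as well. An algorithm whose output is continuous in $y$ cannot reach tolerance $\epsilon_0$ uniformly on $Y_{s,\delta}$. Theorem 2 also has the following direct consequence.

**Theorem 3** *If a continuous selection exists for some $0<\alpha\le1$, then*

$$\mu_1(k)\ge\min\{1,k\alpha^2/2\}\qquad\text{for all }k\in[n-1]. \tag{11}$$

*If $\alpha=1$ and $\mu_1(2)<1$, then both conclusions of Theorem 2 hold with $s=2$. This includes every $A$ that satisfies the hypothesis of [12, Theorem 1] or [12, Theorem 3].*

Indeed, those hypotheses give $\mu_1(2)\le\mu_1(2s-1)<1$. Moreover, in Theorem 2(a) we then have $\sigma_2(z)_1\le\delta$ and $\|z-z'\|_2\ge\kappa\delta$. So for every such matrix, the linear dependence on the tail in (2) is necessary even when the signal is itself a minimizer.

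Next we show that (11) is sharp.

**Theorem 4** *Let $r\ge1$ be an integer and $0<\alpha\le1/\sqrt r$. Suppose that $\ker A$ is spanned by vectors with pairwise disjoint supports, each having exactly $2r+1$ nonzero entries, all equal to $\pm1$. Then the minimizer is unique for every $y$ and is a continuous selection. When $\alpha=1/\sqrt r$, for every $n\ge2r+1$ there is such a matrix with equality in (11) for all $k$.*

**Proof:** After changing the signs of some columns, we may assume that the spanning vectors are the indicators of disjoint blocks. Two feasible vectors then differ by a constant on each block.

We claim that if $v\in\mathbb R^{2r+1}$ has median zero, $\mathbf 1=(1,\dots,1)$ and $\tau\ne0$, then

$$\|v+\tau\mathbf 1\|_1-\|v\|_1>\alpha\big(\|v+\tau\mathbf 1\|_2-\|v\|_2\big)_+. \tag{12}$$

The left side is positive because the median of an odd number of entries is unique. It remains to prove $f(v+\tau\mathbf 1)>f(v)$.

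By symmetry, take $\tau>0$. After a permutation, $v=(u,0,-w)$ with $u,w\in\mathbb R^r$ nonnegative. The penalty $f$ is nondecreasing in the absolute value of each entry. Replacing $w_i$ by $\max\{w_i,\tau\}$ therefore cannot decrease $f(v)$ or increase $f(v+\tau\mathbf 1)$. So we may assume that $w_i\ge\tau$ for all $i$. Then

$$\|v+\tau\mathbf 1\|_1=\|v\|_1+\tau,\qquad\tau^2+\sum_i(w_i-\tau)^2\le\|w\|_2^2.$$

Since $w\ne0$,

$$\|v+\tau\mathbf 1\|_2\le\sqrt{(\|u\|_2+\tau\sqrt r)^2+\|w\|_2^2}<\|v\|_2+\tau\sqrt r.$$

As $\alpha\sqrt r\le1$, this proves (12).

Let $z$ be the feasible vector with median zero on every block, and let $z'\ne z$ be feasible. Summing (12) over the blocks $I$ on which they differ gives

$$\|z'\|_1-\|z\|_1>\alpha\sum_I\big(\|z'_I\|_2-\|z_I\|_2\big)_+\ge\alpha(\|z'\|_2-\|z\|_2).$$

So $z$ is the unique minimizer, and continuity follows from Lemma 1(b).

For the last assertion, take $2r+1$ unit vectors with pairwise inner products $-1/(2r)$, that is, a regular simplex. Add $n-2r-1$ orthonormal columns orthogonal to them. The null space has the required form, and $\mu_1(k)=\min\{1,k/(2r)\}$. □

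For $\ell_{1-2}$-minimization itself, Theorem 4 gives all the examples.

**Theorem 5** *Let $\alpha=1$. The following are equivalent.*

(a) *The minimizer is unique for every $y$.*

(b) *A continuous selection exists.*

(c) *The null space of $A$ is spanned by vectors $\pm e_i\pm e_j\pm e_l$ supported on pairwise disjoint triples.*

*In particular, all three fail if $n>3m/2$.*

**Proof:** Theorem 4 gives (c)⇒(a), and Lemma 1(b) gives (a)⇒(b).

Assume (b). By Theorem 1, we may apply Lemma 5 with $s=2$. The coordinates of the chosen column $c$ satisfy

$$\sum_{i=1}^m\lambda_i<1=\|c\|_2\le\sum_{i=1}^m|\lambda_i|.$$

So one of them is negative, and $|T|\ge2$. Lemma 5(b) with $J=\{0\}$ now gives $t=1$.

By (6), $\langle p_B,c\rangle=0=1-t$ for every vertex basis $B$ and every $c$ outside $B$. Hence Lemma 5 applies to every such pair. Part (c) gives $|T|=2$, and part (a) shows that the one negative coordinate of $c$ equals $-1$. The same holds for $-c$. Thus, in every vertex basis, every outside column has the form $b_j-b_i$.

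Fix a vertex basis, and suppose that the representations of two nonparallel outside columns share an index. After choosing their signs and relabeling, they are

$$c=b_2-b_1,\qquad c'=b_3-b_1.$$

By Lemma 5(a), replacing $b_1$ by $c$ gives another vertex basis. In it, the outside column $c'=c-b_2+b_3$ has three nonzero coordinates, which is a contradiction.

So the $n-m$ relations $c-b_j+b_i=0$ have disjoint supports. They span $\ker A$, which proves (c). Finally, (c) implies $3(n-m)\le n$. □

The same method limits the weight $\alpha$ without any assumption on coherence.

**Theorem 6** *Let $s\ge2$ and $0<\alpha\le1$. Suppose that a continuous selection exists and that every $s$-sparse $x$ is the unique minimizer for $Ax$. Then $\alpha<2/\sqrt{s+3}$. Conversely, there is a matrix with both properties for all $\alpha\le1/\sqrt s$.*

**Proof:** By Theorem 1, $(P_s)$ holds and basis pursuit recovers every $s$-sparse vector. By (7),

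$$\sum_{l\in T}|\lambda_l|b_l=\sum_{l\notin T}\lambda_lb_l,$$

and the coefficients on the right have $\ell_1$ norm smaller by $t$. So basis pursuit does not recover the coefficient vector on the left. Hence $|T|>s$, and Lemma 5(c) gives the bound.

For the converse, take the regular simplex with $2s+1$ columns. Every $s$-sparse vector has median zero, so it is the unique minimizer found in the proof of Theorem 4. □

**Remark.** In Theorem 3, the sparsity 2 cannot be lowered to 1. Take $\alpha=1$ and a regular simplex with an even number $n\ge4$ of columns, so that $\mu_1(2)=2/(n-1)<1$. For $y$ near $A_1$, Lemma 1 places all minimizers in a small ball around $e_1$. On this ball,

$$f(z)=\sum_{j\ge2}|z_j|+(z_1-\|z\|_2).$$

In the null direction $\mathbf 1$, the first term is convex with odd integer slopes. The second has slope less than 1 in absolute value, since its gradient vanishes at $e_1$. So the minimizer is unique, and hence continuous, near $A_1$. By symmetry, the same holds near every $\pm A_j$.

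## 4 Conclusion

For underdetermined matrices with unit, pairwise nonparallel columns, upper bounds on cumulative coherence give error estimates for $\ell_{1-2}$-minimization, while continuity requires the lower bound $\mu_1(2)\ge1$. The conditions of [12] therefore exclude continuity. With a weight $\alpha$, continuity of the noiseless model requires $\mu_1(k)\ge\min\{1,k\alpha^2/2\}$, and the continuous solution is then that of basis pursuit.

The size of the jumps in Theorem 2 depends on the matrix, and we do not claim that they occur near every sparse signal. Two constants remain undetermined: the best bound in (11) when $1/\alpha^2$ is not an integer, and the supremum of the possible weights in Theorem 6, which lies between $1/\sqrt s$ and $2/\sqrt{s+3}$.

## References

[1] A. Berk, S. Brugiapaglia, T. Hoeheisel. LASSO reloaded: a variational analysis perspective with applications to compressed sensing. SIAM Journal on Mathematics of Data Science, 2023, 5(4):1102-1129.

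[2] D.L. Donoho. Neighborly polytopes and sparse solutions of underdetermined linear equations. Technical report, Department of Statistics, Stanford University, 2005.

[3] S. Durand, M. Nikolova. Stability of the minimizers of least squares with a non-convex regularization. Part II: global behavior. Applied Mathematics and Optimization, 2006, 53(3):259-277.

[4] J. Fan, R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. Journal of the American Statistical Association, 2001, 96(456):1348-1360.

[5] S. Foucart, H. Rauhut. A Mathematical Introduction to Compressive Sensing. New York: Birkhäuser/Springer, 2013.

[6] J.-J. Fuchs. On sparse representations in arbitrary redundant bases. IEEE Transactions on Information Theory, 2004, 50(6):1341-1344.

[7] Y. Hu, H. Wang, X. Yang. $\ell_{1-2}$ regularization for sparse optimization: consistency and global convergence. arXiv:2603.02682, 2026.

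[8] Y. Lou, M. Yan. Fast L1–L2 minimization via a proximal operator. Journal of Scientific Computing, 2018, 74(2):767-785.

[9] O.L. Mangasarian, T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. SIAM Journal on Control and Optimization, 1987, 25(3):583-595.

[10] H. Tran, C. Webster. A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations. Results in Applied Mathematics, 2019, 3:100011. arXiv:1710.07348.

[11] J.A. Tropp. Greed is good: algorithmic results for sparse approximation. IEEE Transactions on Information Theory, 2004, 50(10):2231-2242.

[12] Y. Xie, K. Liang, M. Zhang, S. Xie. New upper bounds of cumulative coherence for $\ell_{1-2}$-minimization in compressed sensing. Preprint, December 2022.

[13] P. Yin, Y. Lou, Q. He, J. Xin. Minimization of $\ell_{1-2}$ for compressed sensing. SIAM Journal on Scientific Computing, 2015, 37(1):A536-A563.
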